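# Clustering arbitrary distributions at the sample complexity of two-sample testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of grouping $n$ data sources according to the distributions that generate them. We show that, in every statistical model, the number of observations per source needed for exact recovery is determined by a single two-sample testing problem. Suppose that clusters have at least $m$ members and that the allowed failure probability is $\delta\le 1/n$. Up to universal constants and an additive $\log(1/\delta)$, the answer is $1/m$ times the sample size of a test with level $\delta^m$ and power $1-\delta$. The procedure that attains this bound uses such tests as black boxes, and it is adaptive to the number of clusters and to their sizes. As a consequence, we obtain the optimal sample complexity of clustering distributions on $d$ symbols with any number of clusters. It equals that of testing closeness on $d/m$ symbols.

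## 1 Introduction

In this paper, we determine how much data is needed to cluster sources by their distributions, and we construct an adaptive procedure that attains this amount. We observe

$$X_{i1},\dots,X_{ib}\overset{\rm iid}{\sim}P_i,\qquad i\in[n],\tag{1.1}$$

independently across sources, where $P_1,\dots,P_n$ are unknown distributions on a measurable space $\mathcal X$. A *cluster* is a maximal set of sources with the same distribution. The goal is to recover all clusters, and hence their number. The problem arises in clustered federated learning (Ghosh et al., 2020), meta-learning (Kong et al., 2020) and distribution testing (Levi et al., 2013). It also contains the clustering of Gaussian mixtures.

A generic approach is to compare the sources two at a time (see, e.g., Ryabko, 2010). This requires every source to hold enough data for a two-sample test. The members of a cluster should be able to share this cost by pooling their data, but to pool we need the clusters.

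The benefit of pooling is well understood for Gaussian location mixtures. Ndaoud (2022) and Chen and Yang (2021) found the exact recovery threshold for few clusters. Even et al. (2024) found its order for a known number of balanced clusters, and a recent preprint (arXiv:2612.33677) gives conditions that depend on the sizes of each pair of clusters. For sparse means, Yao et al. (2022) put a prior on the number of clusters, and Even et al. (2025) obtained recovery guarantees for balanced clusters with a well spread signal. These arguments rely on Gaussian geometry. For discrete distributions, Kumar et al. (2025) studied the total number of observations needed when there are two clusters. To our knowledge, the optimal value of $b$ with many clusters was unknown even on a finite alphabet.

On the supervised side, Acharya et al. (2012) related closeness testing to the classification of a sample. Gerber and Polyanskiy (2024) and Gerber et al. (2023) determined, for several particular classes, how many labelled observations are needed to classify a new batch. In those problems the labelled observations are given.

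We give one answer for all models. It is expressed through a two-sample test whose level is exponentially small in the cluster size. The proposed procedure first converts the test into a rule for predicting the origin of a single observation. It then trains this rule on every candidate pair of groups, and combines the candidates under a prior that charges each one in proportion to its size. The members of a true pair of clusters share this charge, so each pays only a multiple of $\log n$. The resulting guarantee for two clusters depends only on their own distributions and sizes. The other sources are arbitrary. A converse reduction shows that the sample complexity is optimal.

Section 2 describes the procedure, Section 3 states its properties, Section 4 gives examples and Section 5 concludes. All proofs are in the appendices.

### 1.1 Notation

Let $[n]=\{1,\dots,n\}$. We denote by $m_{ij}$ the smaller of the sizes of the clusters containing $i$ and $j$. Throughout, $n\ge2$,

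$$0<\delta\le 1/\max\{n,16\},\qquad L:=\log(1/\delta).$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. We write $\mathsf E_{P,Q}$ for expectation over two independent iid samples from $P$ and $Q$. Total variation distance and Kullback–Leibler divergence are denoted by TV and KL. Procedures may be randomized.

## 2 Proposed prior and clustering algorithm

### 2.1 Tests and scores

Let $\mathcal Q$ be a symmetric set of pairs of distinct distributions, which we regard as the separated pairs. A function $\psi:\mathcal X^N\times\mathcal X^N\to[0,1]$ is an *$(\alpha,\beta)$-test for $\mathcal Q$* with sample size $N$ if

$$\mathsf E_{R,R}\psi\le\alpha\ \text{ for every distribution }R,\qquad \mathsf E_{P,Q}\psi\ge1-\beta\ \text{ for every }(P,Q)\in\mathcal Q.$$

Let $N(\mathcal Q;\alpha,\beta)$ be the least sample size of such a test. A *weak* test is defined in the same way, except that the first inequality is required only for $R=(P+Q)/2$ with $(P,Q)\in\mathcal Q$.

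Errors can be reduced by majority vote. If $4a$ independent events each have probability at most $\eta\le1/16$, then

$$\mathsf P(\text{at least half of them occur})\le 2^{4a}\eta^{2a}\le\eta^a.\tag{2.1}$$

An *example* from $(P,Q)$ is a pair $(x,y)$, where $y$ is a uniform sign, $x\sim P$ if $y=1$, and $x\sim Q$ if $y=-1$. A *score* is a measurable function $g:\mathcal X\to[-1,1]$. Its *gain* is

$$\Gamma(g):=\mathsf E\,h(yg(x)),\qquad h(v):=\sqrt{1+v}-1.$$

Note that $\Gamma$ is concave.

We now construct a score from a weak $(\alpha,\beta)$-test $\psi$ with sample size $N$. Put $M=4N$. For a sequence $w=((x_s,y_s))_{s\in[M]}$, let $F(w)$ be the value of $\psi$ on the first $N$ points labelled $1$ and the first $N$ points labelled $-1$. If either label occurs fewer than $N$ times, let $F(w)=0$.

For $0\le s\le M$, let $F_s(w)$ be the average of $F+\alpha$ over all values of the labels $y_{s+1},\dots,y_M$. Write $w_{-s}$ for $w$ without its $s$-th entry, and $F_s^{\pm}(x)$ for the value of $F_s$ when that entry is replaced by $(x,\pm1)$. Define

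$$g_s(x;w_{-s}):=\frac{F_s^+(x)-F_s^-(x)}{F_s^+(x)+F_s^-(x)}.$$

Given $2M$ examples and $M<k\le2M$, let $\hat g_k$ be the average of $g_s(\cdot\,;w')$ over $s\in[M]$ and over all ordered selections $w'$ of $M-1$ of the first $k-1$ examples, without replacement. The learned score is

$$\hat g:=\frac1{8M}\sum_{k=M+1}^{2M}\hat g_k.\tag{2.2}$$

We can toss the labels ourselves, so $8N$ observations from each of $P$ and $Q$ suffice to compute it.

### 2.2 Prior distribution

An *edge* is an ordered pair of distinct sources. A *matching* $Z$ is a nonempty set of edges, no two of which share a source. It represents the guess that all its left endpoints lie in one cluster and all its right endpoints lie in another. We assign the weight

$$\pi_0(Z):=\exp(-3|Z|\log n).\tag{2.3}$$

There are at most $n^{2m}$ matchings with $m$ edges, so the total weight is at most one.

### 2.3 Algorithm

The input consists of tests $\psi_m$, for any set of values of $m$. The sample size of $\psi_m$ is $N_m\le mb/C_0$, where $C_0:=10^7$. Let $B=\lfloor b/6\rfloor$, and take from each source three disjoint blocks of sizes $B$, $4B$ and $B$.

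**Train a score for each matching.** If $|Z|=m$, pool the first blocks of the left endpoints into one sample and those of the right endpoints into another. Let $g_Z$ be the score (2.2), where $\psi$ is the majority vote of $8000$ runs of $\psi_m$ on disjoint samples and $\alpha=\delta^{2000m}$. If no test is supplied for $m$, or the pooled samples are too small, let $g_Z=0$.

**Update the weights for $\tau=1,\dots,nB$.** For each edge $e$, set

$$u_{e,\tau}:=\frac{\sum_{Z\ni e}\pi_{\tau-1}(Z)\,g_Z/8}{\sum_{Z\ni e}\pi_{\tau-1}(Z)}.$$

Draw a source $I_\tau$ uniformly from $[n]$ and read the next observation $x_\tau$ in its second block. If $I_\tau$ is an endpoint of an edge $e\in Z$, let $y=1$ for a left endpoint and $y=-1$ for a right endpoint, and set

$$\pi_\tau(Z):=\pi_{\tau-1}(Z)\,\frac{1+y\,g_Z(x_\tau)/8}{1+y\,u_{e,\tau}(x_\tau)}.\tag{2.4}$$

The other weights are unchanged. At the end, let $\mathcal U$ be the list of the averages $\bar u_e:=(nB)^{-1}\sum_\tau u_{e,\tau}$, one for each edge. If $B=0$ or a second block runs out, let $\mathcal U$ be empty.

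**Split pairs of sources.** For $i<j$, use their third blocks and fresh labels to form $B$ examples $(x_s,y_s)$ from $(P_i,P_j)$. We *split* $i$ and $j$ if

$$\prod_{s=1}^B\bigl(1+y_su(x_s)/8\bigr)\ge\delta^{-5}\quad\text{for some }u\in\mathcal U.\tag{2.5}$$

The estimated clusters are the connected components of the graph of unsplit pairs.

**Remark 1** (Origin of the ingredients). The weight (2.3) charges a latent component for the indices it occupies, as do the complexity priors of Castillo and van der Vaart (2012) and Ohn et al. (2023). The rule (2.4) is the specialists update of Freund et al. (1997), which Tosh and Hsu (2022) used for multi-group learning. We apply it to all edges at a source simultaneously. Products such as (2.5) are standard in testing by betting (Shekhar and Ramdas, 2024), and $(F_s)$ is the Doob martingale of a test (cf. Koning and van Meer, 2025). The analysis of (2.2) uses the backward and forward martingale argument of Aden-Ali et al. (2023).

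## 3 Theoretical properties of the procedure

### 3.1 Adaptive exact recovery

The following theorem makes no assumption on $P_1,\dots,P_n$.

**Theorem 1.** *Suppose that each supplied $\psi_m$ is a weak $(\delta^m,\delta)$-test for a class $\mathcal Q_m$, with sample size at most $mb/C_0$. With probability at least $1-\delta$, the following hold for all $i<j$.*

1. *If $P_i=P_j$, then $i$ and $j$ are not split.*
2. *If $(P_i,P_j)\in\mathcal Q_m$ for some $m\le m_{ij}$, then $i$ and $j$ are split.*

*In particular, if the condition in part 2 holds for all sources in different clusters, then the clusters are recovered exactly.*

The procedure knows neither the number of clusters nor their sizes. Two large clusters may be much closer to each other than two small ones. Two clusters are also told apart when they lie among many sources that cannot themselves be clustered.

The level $\delta^m$ is roughly what a union bound over groups of $m$ sources would call for. Such a union bound does not prove the theorem, however. A test on pooled data need not notice a few wrong members, and a group that draws one source from each of many clusters can look homogeneous. The update (2.4) avoids having to certify any group. It replaces exponentially many candidate scores by fewer than $n^2$, which single sources can afford to check.

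### 3.2 Optimal sample complexity

Consider all configurations of at most $n$ sources in which every cluster has at least $m$ members and every two distinct cluster distributions form a pair in $\mathcal Q$. Let $b^\star=b^\star(\mathcal Q,n,m,\delta)$ be the least $b$ for which some procedure recovers the clusters with probability at least $1-\delta$ in each such configuration. The next proposition shows that any clustering procedure yields a test.

**Proposition 2.** *If $n\ge2m+1$, then $N(\mathcal Q;\delta^m,\delta)\le272\,m\,(b^\star+L)$.*

The clustering procedure is only assumed to work within the model, whereas the resulting test is valid under every null distribution. Combining the two directions gives the characterization.

**Theorem 3.** *For every nonempty symmetric class $\mathcal Q$ and every $n\ge2m+1$,*

$$b^\star+L\ \asymp\ \frac{N(\mathcal Q;\delta^m,\delta)}{m}.\tag{3.1}$$

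*If $\mathcal Q$ contains a pair with $\mathrm{TV}(P,Q)\le1/2$, the term $L$ on the left can be omitted.*

**Remark 2** (Labels help only by a constant factor). The proof of Proposition 2 uses only a classifier that receives $mb$ labelled observations from each of $P$ and $Q$ and labels a new batch of size $b$. Thus (3.1) also describes this supervised two-class problem.

**Remark 3** (Exactly $n$ sources). Let $n\ge3m+1$ and fix a distribution $P_0$. By simulating $n-2m-1$ further sources from $P_0$, the lower bounds apply with exactly $n$ sources, with $\mathcal Q$ replaced by $\{(P,Q)\in\mathcal Q:(P,P_0),(Q,P_0)\in\mathcal Q\}$.

## 4 Examples

### 4.1 Discrete distributions

Let $\mathcal Q_{d,\epsilon}$ be the set of pairs of distributions on $[d]$ with $\mathrm{TV}(P,Q)\ge\epsilon$. Define

$$\rho(D,\epsilon):=\frac{D^{2/3}L^{1/3}}{\epsilon^{4/3}}+\frac{\sqrt{DL}+L}{\epsilon^2}.$$

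This is the sample complexity of closeness testing on $D$ symbols with error probability $\delta$ (Diakonikolas et al., 2021).

**Corollary 4.** *For $d\ge2$, $0<\epsilon\le1/2$ and $n\ge2m+1$,*

$$b^\star(\mathcal Q_{d,\epsilon},n,m,\delta)\asymp\rho(d/m,\epsilon).$$

*Moreover, there is a universal constant $C$ and a procedure depending only on $(n,b,d,\delta)$ that recovers the clusters with probability at least $1-\delta$ whenever $b\ge C\rho\bigl(d/m_{ij},\mathrm{TV}(P_i,P_j)\bigr)$ for all $i,j$ in different clusters.*

Pooling therefore divides the alphabet size by the cluster size. To compare, let $\epsilon$ be constant and ignore logarithms. Pairwise testing needs $d^{2/3}$ observations per source. Estimating the cluster distributions needs $d/m$, even when the clusters are known. The optimal number is $1+(d/m)^{2/3}$, which is much smaller than both when $1\ll m\ll d$.

For $d\ge3$ and $n\ge 3m+1$, the same rate holds with exactly $n$ sources. To see this, reserve one symbol for $P_0$ in Remark 3.

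### 4.2 Learning tasks

Let $\mathcal F$ be a countable class of measurable sets with VC dimension $V$. For instance, the sources may be classification tasks and $\mathcal F$ the error sets of a hypothesis class.

**Corollary 5.** *If $\mathcal Q=\{(P,Q):\sup_{A\in\mathcal F}|P(A)-Q(A)|\ge\epsilon\}$ with $0<\epsilon\le1$, then $b^\star\lesssim(V/m+L)/\epsilon^2$.*

Each cluster pays for the VC dimension once, however many clusters there are.

### 4.3 Structured Gaussian mixtures

Theorem 1 also covers a single observation $Y_i\sim\mathrm N(\theta_i,I_p)$ per source. Let $\mathcal C=-\mathcal C\subset\mathbb R^p$ be a cone with Gaussian width $\omega:=\mathsf E\sup_{u\in\mathcal C,\|u\|\le1}\langle u,\xi\rangle$, where $\xi\sim\mathrm N(0,I_p)$.

**Corollary 6.** *There is a universal constant $C$ and a procedure depending only on $(n,p,\mathcal C,\delta)$ that recovers the clusters with probability at least $1-2\delta$ whenever, for all $i,j$ in different clusters, $\theta_i-\theta_j\in\mathcal C$ and*

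$$\|\theta_i-\theta_j\|^2\ge C\Bigl(L+\min\Bigl\{\frac{\omega^2}{m_{ij}},\sqrt{\frac{pL}{m_{ij}}}\Bigr\}\Bigr).\tag{4.1}$$

For $\mathcal C=\mathbb R^p$, this gives the optimal rate of Even et al. (2024) without balance or a known number of clusters. For $s$-sparse differences we have $\omega^2\lesssim s\log(ep/s)$, and for $d\times d$ differences of rank $r$ we have $\omega^2\lesssim rd$. In the sparse case, Even et al. (2025) obtain a better dependence on the number of clusters when the signal is well spread over a common support. Corollary 6 requires neither a well spread signal nor a common support.

## 5 Concluding remarks

We showed that exact clustering and two-sample testing at level $\delta^m$ have the same sample complexity per cluster, in the sense of (3.1), in every model. The proposed procedure attains this complexity adaptively.

The results are information-theoretic. The procedure enumerates matchings, and we have not optimized the constants. The low-degree lower bounds of Even et al. (2024) suggest that no general reduction of this kind runs in polynomial time. The equivalence is proved for failure probabilities of at most $1/n$. It would be interesting to treat constant failure probability, partial recovery, and clusters whose members have only approximately equal distributions.

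## References

- Acharya, Das, Jafarpour, Orlitsky, Pan and Suresh (2012). Competitive classification and closeness testing. *COLT*.
- Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy (2023). Optimal PAC bounds without uniform convergence. *FOCS*.
- Castillo and van der Vaart (2012). Needles and straw in a haystack. *Ann. Statist.*
- Chen and Yang (2021). Cutoff for exact recovery of Gaussian mixture models. *IEEE Trans. Inform. Theory*.
- Diakonikolas, Gouleakis, Kane, Peebles and Price (2021). Optimal testing of discrete distributions with high probability. *STOC*.
- Diakonikolas and Kane (2016). A new approach for testing properties of discrete distributions. *FOCS*.
- Even, Giraud and Verzelen (2024). Computation-information gap in high-dimensional clustering. arXiv:2402.18378.
- Even, Giraud and Verzelen (2025). Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. arXiv:2506.13647.
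- Freund, Schapire, Singer and Warmuth (1997). Using and combining predictors that specialize. *STOC*.
- Gerber, Han and Polyanskiy (2023). Minimax optimal testing by classification. *COLT*.
- Gerber and Polyanskiy (2024). Likelihood-free hypothesis testing. *IEEE Trans. Inform. Theory*.
- Ghosh, Chung, Yin and Ramchandran (2020). An efficient framework for clustered federated learning. *NeurIPS*.
- Kong, Somani, Song, Kakade and Oh (2020). Meta-learning for mixed linear regression. *ICML*.
- Koning and van Meer (2025). Anytime validity is free: inducing sequential tests. Preprint.
- Kumar, Pote and Scarlett (2025). A distribution testing approach to clustering distributions. Preprint.
- Levi, Ron and Rubinfeld (2013). Testing properties of collections of distributions. *Theory of Computing*.
- Mossel, Oleszkiewicz and Sen (2013). On reverse hypercontractivity. *Geom. Funct. Anal.*
- Ndaoud (2022). Sharp optimal recovery in the two component Gaussian mixture model. *Ann. Statist.*
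- Ohn, Lin and Kim (2023). A Bayesian sparse factor model with adaptive posterior concentration. arXiv:2305.18488.
- Paninski (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory*.
- Ryabko (2010). Clustering processes. *ICML*.
- *Sharp partial recovery guarantees in high-dimensional Gaussian mixture models with a growing number of components* (2026). arXiv:2612.33677.
- Shekhar and Ramdas (2024). Nonparametric two-sample testing by betting. *IEEE Trans. Inform. Theory*.
- Tosh and Hsu (2022). Simple and near-optimal algorithms for hidden stratification and multi-group learning. *ICML*.
- Yao, Xie and Xu (2022). Bayesian sparse Gaussian mixture model in high dimensions. arXiv:2207.10301.

## Appendix A Proofs

### A.1 Proof of Theorem 1

We use two lemmas, whose proofs are deferred to Appendix B. The first converts between gains and realized products.

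**Lemma 7.** *Let $v_1,\dots,v_T\in[-1,1]$ be adapted to a filtration $(\mathcal H_k)$, and let $\gamma_k=\mathsf E[h(v_k)\mid\mathcal H_{k-1}]$. For any $z>0$, each of the following holds with probability at least $1-e^{-z}$:*

$$\text{(a)}\ \ \sum_k\log(1+v_k/8)\ge\frac14\sum_k\gamma_k-z,\qquad\quad \text{(b)}\ \ \sum_k\gamma_k\ge\frac12\sum_k\log(1+v_k)-z.$$

The second shows that the learned score inherits the evidence per observation of the test.

**Lemma 8.** *Let $\psi$ be a weak $(e^{-t},\beta)$-test for $\mathcal Q$ with sample size $N$, where $t\ge\log16$ and $\beta\le1/2$. Let $(P,Q)\in\mathcal Q$. Then $N\ge t/2$. If also $t\ge5$, the score (2.2), computed from iid examples from $(P,Q)$, satisfies*

$$\mathsf P\Bigl(\Gamma(\hat g)<\frac{t}{500N}\Bigr)\le48\beta+146e^{-t/200}.$$

*Proof of Theorem 1.* We first bound the probability of a false split. The list $\mathcal U$ is independent of the third blocks. If $P_i=P_j$, the labels in (2.5) are independent of the points, so each product has conditional mean one given $\mathcal U$. By Markov's inequality, part 1 fails with probability at most $\binom n2n^2\delta^5\le\delta/2$.

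For part 2, we may assume that some $\mathcal Q_m$ is nonempty. Lemma 8 gives $N_m\ge mL/2$, so $b\ge C_0L/2$. Hence $B\ge b/7$ and $B\ge2L$.

Extend the second blocks to infinite iid sequences. Each source is drawn $\mathrm{Bin}(nB,1/n)$ times. By Chernoff's bound, some source is drawn more than $4B$ times with probability at most $ne^{-2B}\le\delta^2$. Outside this event the extension changes nothing, so we analyze the extended procedure.

Fix $i<j$ and $m\le m_{ij}$ with $(P,Q):=(P_i,P_j)\in\mathcal Q_m$. Fix a matching $Z$ of $m$ edges from the cluster of $i$ to the cluster of $j$. All gains below refer to $(P,Q)$.

*The trained score.* By (2.1), the majority vote is a weak test with $t=2000mL$, $\beta=\delta^{2000}$ and $N=8000N_m$. The pooled samples are iid from $P$ and $Q$, and their size is $mB\ge8N$. By Lemma 8, with probability at least $1-\delta^4$,

$$\Gamma(g_Z)\ge\frac{mL}{2000N_m}\ge\frac{5000L}{b}\ge\frac{700L}{B}.\tag{A.1}$$

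Condition on all the trained scores, and suppose that (A.1) holds.

*The aggregated scores.* At step $\tau$, consider the families $\{Z':e\in Z'\}$, where $e$ ranges over the edges with endpoint $I_\tau$. These families are disjoint, because a matching uses a source at most once. By the definition of $u_{e,\tau}$, the update (2.4) preserves the total weight of each family. The overall weight is therefore constant, and $\pi_{nB}(Z)\le1$.

If $I_\tau$ is an endpoint of $e\in Z$, put $v_\tau=y\,g_Z(x_\tau)$ and $v'_\tau=y\,u_{e,\tau}(x_\tau)$, with $y$ as in (2.4). Otherwise put $v_\tau=v'_\tau=0$. The inequality $\pi_{nB}(Z)\le1$ gives

$$\sum_\tau\log(1+v'_\tau)\ge\sum_\tau\log(1+v_\tau/8)-3mL.\tag{A.2}$$

Given the previous steps, $u_{e,\tau}$ is fixed, $I_\tau$ is uniform and $x_\tau\sim P_{I_\tau}$. Since $h(0)=0$, the conditional means of $h(v_\tau)$ and $h(v'_\tau)$ are

$$\frac{2m}{n}\Gamma(g_Z)\qquad\text{and}\qquad\frac2n\sum_{e\in Z}\Gamma(u_{e,\tau}),$$

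respectively. Apply Lemma 7(a) to $(v_\tau)$ and Lemma 7(b) to $(v'_\tau)$, both with $z=4L$. Both conclusions hold with probability at least $1-2\delta^4$. By the first conclusion and (A.1), the right side of (A.2) is at least $350mL-4L-3mL\ge343mL$. By the second conclusion and the concavity of $\Gamma$,

$$2B\sum_{e\in Z}\Gamma(\bar u_e)\ge\frac2n\sum_\tau\sum_{e\in Z}\Gamma(u_{e,\tau})\ge\frac{343}2mL-4L\ge160mL.$$

Since $Z$ has $m$ edges, some $u\in\mathcal U$ satisfies $\Gamma(u)\ge80L/B$.

*The final test.* Condition on $\mathcal U$ and fix such a score $u$. By Lemma 7(a), with probability at least $1-\delta^4$, the logarithm of the product in (2.5) is at least $20L-4L\ge5L$. In that case $i$ and $j$ are split.

Summing over pairs, the total failure probability is at most $\delta/2+\delta^2+4\binom n2\delta^4\le\delta$. ∎

### A.2 Proofs of Proposition 2 and Theorem 3

We need a reverse hypercontractive inequality of the kind proved by Mossel et al. (2013). A short proof is given in Appendix B.

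**Lemma 9.** *Let $x\sim R^r$, and let $J$ be an independent uniformly random subset of $[r]$. Let $x'$ agree with $x$ on $J$ and have fresh iid coordinates from $R$ elsewhere. For all measurable sets $A$ and $A'$,*

$$\mathsf P(x\in A,\ x'\in A')\ge R^r(A)^2R^r(A')^2.$$

*Proof of Proposition 2.* Assume that $b=b^\star$ is finite. Run the clustering procedure on $m$ sources from $P$, $m$ sources from $Q$ and one query source. Output $1$ if the query is placed with the first source, and $-1$ otherwise. For $(P,Q)\in\mathcal Q$, this classifier errs with probability at most $\delta$, whichever of the two distributions generates the query.

By (2.1), the majority vote of $16$ independent runs errs with probability at most $\delta^4$. It uses $16mb$ training observations from each distribution and $16b$ query observations. Let $\mathcal T$ denote its training data and internal randomness.

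Let $r=\lceil64b+32L\rceil$. For $x\in\mathcal X^r$ and $J\subset[r]$, let $f(x,J)$ be the output of this classifier on the first $16b$ coordinates of $x$ in $J$. If $|J|<16b$, let $f(x,J)=1$. For uniformly random $J$, the latter case has probability at most $e^{-r/8}\le\delta^4$, by Hoeffding's inequality. Define the $\mathcal T$-dependent sets

$$A_\pm:=\bigl\{x:\ \mathsf P_J\bigl(f(x,J)\ne\pm1\bigr)\le\delta^2/2\bigr\}.$$

The test is as follows. Use $16mb$ observations from each sample for training. Then perform $4m$ trials, each with $r$ fresh observations from each sample. A trial succeeds if its first batch lies in $A_+$ and its second batch lies in $A_-$. Reject if at least half of the trials succeed. The sample size is $16mb+4mr\le272m(b+L)$.

Suppose that both samples come from an arbitrary distribution $R$, and condition on $\mathcal T$. In the coupling of Lemma 9, $f(x,J)=f(x',J)$, and $J$ is independent of each of $x$ and $x'$ separately. Therefore

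$$R^r(A_+)^2R^r(A_-)^2\le\mathsf P\bigl(x\in A_+,\,f(x,J)=-1\bigr)+\mathsf P\bigl(x'\in A_-,\,f(x',J)=1\bigr)\le\delta^2.$$

The trials are conditionally independent, and each succeeds with probability $R^r(A_+)R^r(A_-)\le\delta$. By (2.1), the level is at most $\delta^m$.

Now let $(P,Q)\in\mathcal Q$. Then $f$ errs with probability at most $2\delta^4$ under either query distribution. By Markov's inequality, each batch misses its set with probability at most $4\delta^2$, so a trial fails with probability at most $8\delta^2$. Applying Markov's inequality to the number of failed trials bounds the type II error by $16\delta^2\le\delta$. ∎

*Proof of Theorem 3.* Write $N=N(\mathcal Q;\delta^m,\delta)$. Theorem 1 gives $b^\star\le\lceil C_0N/m\rceil$, and Lemma 8 gives $L\le2N/m$. Together with Proposition 2, this proves (3.1).

If $(P,Q)\in\mathcal Q$ and $\mathrm{TV}(P,Q)\le1/2$, then query batches from $P$ and $Q$ can be coupled to agree with probability at least $2^{-b^\star}$. The two error probabilities of the first classifier in the preceding proof therefore sum to at least $2^{-b^\star}$. Hence $b^\star\ge\log_2(1/(2\delta))\ge L$. ∎

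### A.3 Proofs of the corollaries

*Proof of Corollary 4.* Let $t=mL$. Diakonikolas et al. (2021) give an $(e^{-t},e^{-t})$-test for $\mathcal Q_{d,\epsilon}$ whose sample size is at most a universal constant times

$$\frac{d^{2/3}t^{1/3}}{\epsilon^{4/3}}+\frac{\sqrt{dt}+t}{\epsilon^2}=m\,\rho(d/m,\epsilon).\tag{A.3}$$

For each $m$, supply this test with the smallest $\epsilon\le1$, if there is one, for which their bound is at most $mb/C_0$. Theorem 1 then gives both upper bounds.

By Theorem 3, it remains to show that the sample size $N$ of an $(e^{-t},1/16)$-test is at least a constant times (A.3). We use the constructions of Paninski (2008) and Diakonikolas and Kane (2016), and give the details because our two error probabilities differ. If a test rejects with probability at least $1/2$ under a law $\mathbb P_1$ and at most $e^{-t}$ under $\mathbb P_0$, data processing gives

$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\ge t/2-\log2\ge t/4.\tag{A.4}$$

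By discarding a symbol, we may assume that $d$ is even. Let $P$ and the null distribution be uniform. For $z\in\{\pm1\}^{d/2}$, let $Q_z$ give masses $(1\pm2\epsilon z_k)/d$ to the symbols $2k-1$ and $2k$. Then $\mathrm{TV}(P,Q_z)=\epsilon$. For fixed $z$, the divergence is at most $4N\epsilon^2$. For uniformly random $z$, the bound $\mathrm{KL}\le\log(1+\chi^2)$ shows that it is at most

$$\log\mathsf E\bigl(1+8\epsilon^2\langle z,z'\rangle/d\bigr)^N\le16N^2\epsilon^4/d,$$

where $z'$ is an independent copy of $z$. Thus $N\gtrsim(\sqrt{dt}+t)/\epsilon^2$.

Fix a small universal constant $c\le1/8$. If $N\ge cd$, the last bound already gives $N^3\gtrsim d^2t/\epsilon^4$. Suppose that $N<cd$. Since $N^2\gtrsim d>N/c$, we have $N\gtrsim1/c$, so $N$ is large.

Put $\kappa=2N/d\le1/4$ and $\lambda=12\epsilon N/d\le1$. Assign a pair of intensities to each symbol independently. With probability $\kappa$, the pair is $(1,1)$. Otherwise it is $(\lambda,\lambda)$ under the null, and it is $(2\lambda,0)$ or $(0,2\lambda)$ with equal probability under the alternative. Generate two samples with independent Poisson counts of these intensities. If both have at least $N$ elements, apply the test to $N$ elements of each, drawn in random order without replacement. Otherwise accept. Given the intensities and the total counts, the selected elements are iid from the normalized intensities. Hence the level is at most $e^{-t}$.

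Under the alternative, Chebyshev's inequality shows that the following all hold with probability $1-O(1/N)\ge3/4$:

- both samples have at least $N$ elements;
- at most $3N$ symbols have intensities $(1,1)$;
- at least $d/4$ symbols have intensities $(2\lambda,0)$.

The normalized intensities are then at total variation distance at least $6\epsilon/(3+6\epsilon)\ge\epsilon$. The power is therefore at least $1/2$.

For one symbol, the probabilities of the counts $(k,l)$ under the two hypotheses agree when $k+l\le1$. In general they differ by at most $(2\lambda)^{k+l}/(k!\,l!)$, while the null probability is at least $\kappa e^{-2}/(k!\,l!)$. Bounding KL by $\chi^2$ for each symbol gives

$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\frac{de^2}{\kappa}\sum_{q\ge2}\frac{(8\lambda^2)^q}{q!}\lesssim\frac{d\lambda^4}{\kappa}\lesssim\frac{N^3\epsilon^4}{d^2}.$$

Now (A.4) yields the first term of (A.3). ∎

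*Proof of Corollary 5.* By the VC uniform convergence bound, the empirical measure $\hat P$ of $N$ observations satisfies $\sup_{A\in\mathcal F}|\hat P(A)-P(A)|\lesssim\sqrt{(V+t)/N}$ with probability at least $1-e^{-t}/2$, for $t\ge1$. Reject when the two empirical measures differ by more than $\epsilon/2$ on some $A\in\mathcal F$. This is an $(e^{-t},e^{-t})$-test with $N\lesssim(V+t)/\epsilon^2$. Take $t=mL$ and apply Theorem 1. ∎

*Proof of Corollary 6.* For $m\le n$, put $t=mL+\log2$ and consider an observation $S\sim\mathrm N(\mu,I_p)$. The tests that reject when

$$\sup_{u\in\mathcal C,\|u\|\le1}\langle u,S\rangle>w_t:=\omega+\sqrt{2t}\qquad\text{and}\qquad\|S\|^2>p+2\sqrt{pt}+2t$$

each have level $e^{-t}=\delta^m/2$ at $\mu=0$, by the Gaussian and chi-square concentration inequalities. The first has power at least $1-\delta$ if $\mu\in\mathcal C$ and $\|\mu\|\ge w_t+\sqrt{2t}$. For the second, with probability at least $1-2e^{-t}\ge1-\delta$,

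$$\|S\|^2\ge p-2\sqrt{pt}+\|\mu\|^2-2\|\mu\|\sqrt{2t}.$$

So it has power at least $1-\delta$ once $\|\mu\|^2$ exceeds a large multiple of $\sqrt{pt}+t$. Let $\phi_m$ be whichever test needs the smaller $\|\mu\|$.

Choose $r_0$ with $\mathsf P(\sqrt2\|\xi\|>r_0)\le\delta^3$, and split all pairs with $\|Y_i-Y_j\|>r_0$. With probability at least $1-\delta$, this makes no false split and splits every pair with $\|\theta_i-\theta_j\|>2r_0$.

To handle the other pairs, choose a multiple $b$ of $C_0$ with $r_0/\sqrt b\le\delta^n/2$. Draw independent standard normal vectors $\zeta_{is}$, $s\in[b]$, with averages $\bar\zeta_i$. The vectors $X_{is}=Y_i+\sqrt b(\zeta_{is}-\bar\zeta_i)$ are then iid $\mathrm N(\theta_i,bI_p)$. For two samples of size $N=mb/C_0$, let $\psi_m$ apply $\phi_m$ to $S=\sqrt{N/(2b)}\,(\bar X-\bar X')$.

Let $\mathcal Q_m$ consist of the pairs $(\mathrm N(\theta,bI_p),\mathrm N(\theta',bI_p))$ such that $\theta-\theta'$ lies in $\mathcal C$, has norm at most $2r_0$, and satisfies (4.1) with $m$ in place of $m_{ij}$. Under such a pair, $S\sim\mathrm N(\sqrt{m/(2C_0)}\,(\theta-\theta'),I_p)$. The power is therefore at least $1-\delta$ when $C$ is large.

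Under the midpoint of the pair, $S$ is distributed as $\xi+(\theta-\theta')D/\sqrt{2bN}$, where $D$ is the difference of two independent $\mathrm{Bin}(N,1/2)$ variables and is independent of $\xi$. Its total variation distance from $\xi$ is at most the expected norm of the shift, which is at most $r_0/\sqrt b\le\delta^m/2$. Thus $\psi_m$ is a weak $(\delta^m,\delta)$-test for $\mathcal Q_m$. Adding the splits made in Theorem 1 completes the proof. ∎

## Appendix B Proofs of lemmas in Appendix A

### B.1 Proof of Lemma 7

For $v\in[-1,1]$ and $h=h(v)$, we have $v=2h+h^2$ and $v^2\le6h^2$. Hence

$$\frac1{1+v/8}\le1-\frac v8+\frac{v^2}{56}\le1-\frac h4-\frac{h^2}8+\frac{6h^2}{56}\le1-\frac h4.$$

It follows that $\mathsf E[(1+v_k/8)^{-1}\mid\mathcal H_{k-1}]\le e^{-\gamma_k/4}$. Also, $\mathsf E[\sqrt{1+v_k}\mid\mathcal H_{k-1}]=1+\gamma_k\le e^{\gamma_k}$. Thus both

$$\prod_k\frac{e^{\gamma_k/4}}{1+v_k/8}\qquad\text{and}\qquad\prod_ke^{-\gamma_k}\sqrt{1+v_k}$$

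have mean at most one. Markov's inequality gives (a) and (b). ∎

### B.2 Proof of Lemma 8

Let $R=(P+Q)/2$ and $\alpha=e^{-t}$. Since $R^{2N}\ge4^{-N}P^N\otimes Q^N$, we have $e^{-t}\ge4^{-N}/2$. Hence $N\ge(t-\log2)/\log4\ge t/2$.

*One sequence of examples.* Since $F_{s-1}(w)=(F_s^+(x_s)+F_s^-(x_s))/2$, we have

$$1+y_sg_s(x_s;w_{-s})=F_s(w)/F_{s-1}(w).$$

Call $w$ *bad* if $F(w)<1/2$ or $F_0(w)>e^{-t/2}$. If $w$ is not bad, then $\log(F_M/F_0)\ge t/2-\log2\ge t/3$. For every $w$, we have $\log(F_M/F_0)\ge-t-\log2$. Using $h(v)\ge\frac12\log(1+v)$, we obtain

$$\sum_{s=1}^Mh\bigl(y_sg_s(x_s;w_{-s})\bigr)\ge\frac12\log\frac{F_M(w)}{F_0(w)}\ge\frac t6-t\,\mathbb 1(w\text{ is bad}).\tag{B.1}$$

Let $w$ consist of iid examples. Some label occurs fewer than $N$ times with probability at most $2e^{-N/2}\le2e^{-t/4}$. Thus $\mathsf E(1-F)\le\beta+2e^{-t/4}$. The points $x_s$ are iid from $R$, and $F_0$ averages over independent new labels. The level condition therefore gives $\mathsf EF_0\le2\alpha$. By Markov's inequality,

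$$\mathsf P(w\text{ is bad})\le2\beta+6e^{-t/4}.\tag{B.2}$$

*The backward martingale.* Now take $2M$ iid examples, and put $v_k=y_k\hat g_k(x_k)$ for $M<k\le2M$. Let $\mathcal G_k$ be the $\sigma$-field of events that are invariant under permutations of the first $k$ examples. Then $\mathcal G_{2M}\subset\dots\subset\mathcal G_M$. The score $\hat g_k$ is symmetric in the first $k-1$ examples, so $v_k$ is $\mathcal G_{k-1}$-measurable.

By concavity, $h(v_k)$ is at least the average of $h(y_kg_s(x_k;w'))$ over the pairs $(s,w')$ that define $\hat g_k$. Conditioning on $\mathcal G_k$ amounts to averaging over permutations of the first $k$ examples. For each fixed $s$, this turns $w'$, with the $k$-th example inserted at position $s$, into a uniform ordered selection of $M$ of the first $k$ examples. Let $q_k$ be the fraction of these selections that are bad. By (B.1),

$$\mathsf E[h(v_k)\mid\mathcal G_k]\ge\frac1M\Bigl(\frac t6-tq_k\Bigr).$$

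By (B.2) and Markov's inequality, the average of $q_{M+1},\dots,q_{2M}$ exceeds $1/24$ with probability at most $48\beta+144e^{-t/4}$. Outside this event, $\sum_k\mathsf E[h(v_k)\mid\mathcal G_k]\ge t/8$.

Apply Lemma 7(a) to $v_{2M},\dots,v_{M+1}$, in this order, with $z=t/200$. Outside a further event of probability at most $e^{-z}$,

$$\sum_k\log(1+v_k/8)\ge t/32-z.$$

*The forward martingale.* Given the first $k-1$ examples, the conditional mean of $h(v_k/8)$ is $\Gamma(\hat g_k/8)$. Apply Lemma 7(b) to $v_{M+1}/8,\dots,v_{2M}/8$. Outside one more event of probability at most $e^{-z}$,

$$M\,\Gamma(\hat g)\ge\sum_k\Gamma(\hat g_k/8)\ge\frac t{64}-\frac{3z}2\ge\frac t{125}.$$

Since $M=4N$, adding the failure probabilities completes the proof. ∎

### B.3 Proof of Lemma 9

We show that $\mathsf E[u(x)^2v(x')^2]\ge(\mathsf Eu)^2(\mathsf Ev)^2$ for all bounded nonnegative functions $u$ and $v$. The lemma is the case of indicator functions.

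Let $r=1$. We may assume that $\mathsf E_Ru=\mathsf E_Rv=1$. Let $z$ be the product of the standard deviations of $u$ and $v$ under $R$. Then $\mathsf E_Ru^2\,\mathsf E_Rv^2\ge1+2z$, and $\mathsf E_R[u^2v^2]\ge2\mathsf E_R[uv]-1\ge1-2z$. The expectation of interest is the average of these two quantities, so it is at least one.

For general $r$, condition on the first $r-1$ coordinates of $x$ and $x'$, and apply the case $r=1$ to the last coordinate. This replaces $u$ and $v$ by their averages over that coordinate. The result follows by induction. ∎
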